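# On integer programs with random costs

Claude

*Autonomous unpublished manuscript*

We consider minimising a linear function with independent uniform $[0,1]$ coefficients over an arbitrary fixed set of non-negative vectors. We show that the best union bound determines the expected minimum up to an absolute constant factor. The main application is to the NP-hard problem of partitioning the columns of a totally unimodular matrix into $q$ classes with equal sums, when such a partition exists. Here the Dyer–Frieze–McDiarmid bound for the linear relaxation holds for the integer optimum, up to an absolute constant. In particular, with a uniform cost on each edge–colour pair, the cheapest proper $q$-edge-colouring of any bipartite multigraph with $N$ edges and maximum degree at most $q$ has expected cost $\Theta(N/q)$. The results concern optimal values; no efficient algorithm is claimed.

*Key words:* Random integer program, first moment method, totally unimodular matrix, three-dimensional assignment, edge-colouring.

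## 1. Introduction

Let $\mathcal X$ be a fixed non-empty subset of $\mathbb R_+^n$, and let $c_1,\dots,c_n$ be independent uniform $[0,1]$ random variables. We study the value $z^*$ (an infimum, if need be) of the problem

$$\text{minimise}\quad \sum_{j=1}^n c_jx_j\qquad\text{subject to}\quad x\in\mathcal X. \tag{1.1}$$

Suppose that $\mathcal X$ is defined by $m$ linear equations and non-negativity. Dyer, Frieze and McDiarmid [4], extending an argument of Karp, proved that $E(z^*)\le m\max_j\hat x_j$ for every $\hat x\in\mathcal X$. Their proof uses optimal bases and does not apply to integer programs. For the cheapest Latin square of order $n$, an NP-hard three-dimensional assignment problem [6], it bounds the relaxation by $3n$. For the integer optimum they obtained $2n\log n$, by choosing one matching at a time.

We show that their bound for the relaxation remains true for a large class of integer programs containing this one. Let $A$ be an $m\times N$ totally unimodular matrix whose columns $a_1,\dots,a_N$ sum to $qb$, where $q$ is a positive integer and $b$ is an integer vector. Consider

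$$\begin{aligned}
\text{minimise}\quad&\sum_{e=1}^N\sum_{s=1}^q c_{es}x_{es}\\
\text{subject to}\quad&\sum_{s=1}^q x_{es}=1,&&e=1,\dots,N,\\
&\sum_{e=1}^N a_ex_{es}=b,&&s=1,\dots,q,\\
&x_{es}=0\text{ or }1.
\end{aligned}\tag{1.2}$$

We call a feasible solution a *balanced colouring* of the columns. One always exists, by a theorem of Baum and Trotter [1]. The relaxation has $N+mq$ equations and the feasible solution $x_{es}=1/q$, so by [4] its expected value is at most $m+N/q$.

**Theorem 1.1.** *There is an absolute constant $C$ such that, for all $A$ and $q$ as above and independent uniform $[0,1]$ costs, the value of the integer program* (1.2) *satisfies*

$$E(z^*)\le C\,(m+N/q).$$

Neither term can be dropped. Each column pays at least its cheapest cost, so $E(z^*)\ge N/(q+1)$. Also, $m$ rows of the form $x_k-x_{k+1}$ force $m+1$ columns to share a colour, and then $E(z^*)\sim m/2$ as $m\to\infty$ with $\log q=o(m)$.

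The growth rate for Latin squares was asked for by Frieze and Sorkin [7]. It is now known to be linear, by the following route. A random set $S$ is *$\kappa$-spread* if $\Pr(J\subseteq S)\le\kappa^{-|J|}$ for all $J$. Frankston, Kahn, Narayanan and Park [5] proved that $E(z^*)=O(\ell/\kappa)$ for a 0–1 problem having a $\kappa$-spread random solution with at most $\ell$ ones. Keevash [10] and Jain and Pham [8] constructed $\Omega(n)$-spread optimal edge-colourings of dense quasirandom regular bipartite graphs, including $K_{n,n}$.

That route is closed for general regular bipartite graphs. Take $L$ copies of $K_{q,q}$, delete an edge $u_kv_k$ from the $k$th, and add the edges $u_kv_{k+1}$ cyclically. In any proper $q$-edge-colouring the $L$ added edges share a colour. Thus $\kappa\le q^{1/L}$, which tends to 1 as $L$ grows. For an arbitrary $q$-regular bipartite graph on $2n$ vertices we know of no earlier bound better than the $O(n\log q)$ given by the method of [4]. Theorem 1.1 gives $O(n)$.

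We therefore need a tool that allows different parts of a solution to be flexible to different degrees. Our second theorem provides one, and it is sharp for every problem (1.1). Write $z(u)=\inf_{x\in\mathcal X}u\cdot x$. A *box* is a set $\{u\in[0,1]^n:u\le y\}$ with $y\in[0,1]^n$, and its volume is $\prod_jy_j$. Let $U(t)$ be the infimum of the total volume of a countable family of boxes covering

$$\{u\in[0,1]^n:z(u)<t\}.$$

Thus $U(t)$ is the best bound on $\Pr(z^*<t)$ that can be obtained by listing patterns of small costs and adding their probabilities.

**Theorem 1.2.** *For every non-empty $\mathcal X\subseteq\mathbb R_+^n$, independent uniform $[0,1]$ costs and every $t>0$,*

$$\Pr(z^*<t)\le U(t)\le\tfrac54\Pr(z^*<2^{13}t).$$

This is an analogue for minimum costs of the Kahn–Kalai conjecture, proved by Park and Pham [11], but it has no logarithmic loss. The corresponding statement for *maxima* of positive processes is their selector theorem [12]; see also Bednorz, Martynek and Meller [2]. The closest precedent is Pham's sharpening [13], which uses several layers of fragments to capture all but a prescribed small proportion of the weight of some solution. We borrow from these papers the idea of counting minimal modifications of the random input.

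Section 2 proves Theorem 1.2 and gives applications of both theorems. Section 3 proves Theorem 1.1. The constants are large, and we have not tried to reduce them.

## 2. Main results

We begin with the inequality from which Theorem 1.2 follows. Note that $z$ is monotone and positively homogeneous.

**Lemma 2.1.** *For all $t>0$ we have $U(t)\Pr(z^*\ge2^{13}t)\le1/10$.*

**Proof.** Let $D=\{1,4^{-1},4^{-2},\dots\}$. For $u\in(0,1]^n$, let $\bar u\in D^n$ be obtained by rounding each coordinate up. Then $u\le\bar u\le4u$, and

$$\Pr(\bar c=d)=\prod_j(3d_j/4)\qquad(d\in D^n).$$

Vectors with a zero coordinate lie in $n$ boxes of volume zero. Hence $U(t)$ is at most the total volume of any family of boxes covering

$$\mathcal Y=\{y\in D^n:z(y)<4t\}.$$

For $a\in\mathbb R_+^n$ let $\Sigma_k(a)$ be the sum of the $k$ largest entries of $a$, or of all entries if $k>n$. For a sequence $\nu=(\nu_1,\nu_2,\dots)$ of non-negative integers with finite sum, put

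$$\|a\|_\nu=\sum_ja_j+\sum_{i\ge1}2^{-i}\,\Sigma_{6\cdot2^i(\nu_1+\dots+\nu_i)}(a).$$

This lies between $\sum_ja_j$ and $2\sum_ja_j$. Increasing one entry by $\eta$ increases it by at most $2\eta$.

Call a pair $(d',\nu)$, with $d'\in D^n$, *cheap* if $\|(d'_jx_j)_j\|_\nu<2^{13}t$ for some $x\in\mathcal X$. For each cheap pair fix one such $x$, and fix an ordering of the indices in which $d'_jx_j$ is non-increasing. These choices depend on $(d',\nu)$ alone.

Now fix $d\in D^n$ with $z(d)\ge2^{13}t$, and let $y\in\mathcal Y$. A *labelling* is a set $J$ of indices together with positive integers $i_j$ $(j\in J)$ such that $4^{i_j+4}y_j<d_j$. It defines a pair $(d',\nu)$ by

$$d'_j=\begin{cases}4^{i_j+4}y_j,&j\in J,\\ d_j,&j\notin J,\end{cases}\qquad\qquad\nu_i=|\{j\in J:i_j=i\}|.$$

There are finitely many labellings, and at least one gives a cheap pair. Indeed, if we give label 1 to every $j$ with $4^5y_j<d_j$, then $d'\le4^5y$, and any $x$ with $y\cdot x<4t$ will serve.

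Among labellings that give a cheap pair, choose one maximising $\sum_jd'_j$. Since $z(d)\ge2^{13}t$, the set $J$ is not empty. We claim that

$$\text{each }j\in J\text{ is among the first }6\cdot2^{i_j}|J|\text{ indices in the ordering for }(d',\nu). \tag{2.1}$$

Suppose this fails for an index $j$ with label $i$. Let $x$ be the vector fixed for $(d',\nu)$, and let $a=(d'_kx_k)_k$. Multiply $d'_j$ by 4. If it now equals $d_j$, remove $j$ from $J$; otherwise give $j$ the label $i+1$. The result is again a labelling.

The partial sum $\nu_1+\dots+\nu_i$ falls by one, and no partial sum rises. So $6\cdot2^i$ entries, each at least $a_j$, leave the $i$th term of $\|a\|_\nu$. This saves at least $6a_j$. Multiplying $a_j$ by 4 then adds at most $6a_j$. The new pair is therefore cheap, contradicting maximality. This proves (2.1).

The box $\{u:u_j\le y_j\text{ for }j\in J\}$ contains $y$. It is determined by the triple $(d',J,(i_j))$, and has volume $\prod_{j\in J}4^{-i_j-4}d'_j$. Thus $U(t)$ is at most the sum of these volumes over the distinct triples that arise from $d$ as $y$ runs through $\mathcal Y$.

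Multiply this inequality by $\Pr(\bar c=d)$ and sum over all $d$ with $z(d)\ge2^{13}t$. We have

$$\Pr(\bar c=d)\prod_{j\in J}d'_j=\Pr(\bar c=d')\prod_{j\in J}d_j .$$

A triple determines $d$ outside $J$, and the sum of $\prod_{j\in J}d_j$ over all values of the remaining coordinates is at most $(4/3)^{|J|}$. By (2.1), a pair $(d',\nu)$ with $\sum_i\nu_i=k$ corresponds to at most $\prod_i(6\cdot2^ik)^{\nu_i}/\nu_i!$ triples. Since $\sum_{d'}\Pr(\bar c=d')=1$, the multinomial theorem gives

$$\begin{aligned}
U(t)\Pr(z(\bar c)\ge2^{13}t)
&\le\sum_{k\ge1}\ \sum_{\nu:\,\sum\nu_i=k}\ \prod_{i\ge1}\frac{\bigl(6\cdot2^ik\cdot\frac43\cdot4^{-i-4}\bigr)^{\nu_i}}{\nu_i!}\\
&=\sum_{k\ge1}\frac{(k/32)^k}{k!}\le\sum_{k\ge1}(\mathrm e/32)^k<\frac1{10}.
\end{aligned}$$

As $z(\bar c)\ge z^*$, the lemma follows. ∎

**Proof of Theorem 1.2.** The first inequality is the union bound. For the second we may assume $U(t)>0$. Since $U(t)\le1$, the integer $k=\lfloor1/U(t)\rfloor$ satisfies $\frac12\le kU(t)\le1$.

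Form a problem with $k$ blocks of $n$ variables, whose feasible vectors lie in $\mathcal X$ on one block and vanish on the others. Its value is the least of $k$ independent copies of $z^*$.

Consider a cover for this problem at level $t$ that does not use the whole cube as a box. For each block, the boxes whose corner equals 1 outside that block give a cover for the original problem. These $k$ subfamilies are disjoint. Hence every cover for the new problem has total volume at least $kU(t)\ge\frac12$.

Let $p=\Pr(z^*<2^{13}t)$. Lemma 2.1, applied to the new problem, gives $1-kp\le(1-p)^k\le\frac15$. So $p\ge4/(5k)\ge\frac45U(t)$. ∎

**Corollary 2.2.** *Let $t^*=\sup\{t\ge0:U(t)\le\frac12\}$. Then*

$$\tfrac12t^*\le E(z^*)\le2^{14}t^*.$$

**Proof.** For $t<t^*$ we have $\Pr(z^*\ge t)\ge\frac12$, which gives the lower bound.

Let $t>t^*$ and $s=2^{13}t$. Then $\Pr(z^*\ge s)\le\frac15$ by Lemma 2.1. Let $v$ be the coordinatewise minimum of $k$ independent copies of $c$. The variables $1-(1-v_j)^k$ are independent and uniform, and are at most $kv_j$. Therefore

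$$\Pr(z^*\ge ks)\le\Pr(z(v)\ge s)\le5^{-k}.$$

Summing over $k\ge0$ gives $E(z^*)\le\frac54s$. ∎

Call a random vector $Y\in[0,1]^n$ *spread* if

$$\Pr(Y\le y)\le\prod_jy_j\qquad\text{for all }y\in[0,1]^n.$$

The next result allows us to construct a random solution first and to attach convenient costs to it afterwards.

**Corollary 2.3.** *Let $X\in\mathcal X$ and $Y$ be random vectors with any joint distribution, and suppose that $Y$ is spread. Then*

$$E(z^*)\le2^{15}E(X\cdot Y).$$

**Proof.** For $t<t^*$ we have $\Pr(z(Y)<t)\le U(t)\le\frac12$. Since $X\cdot Y\ge z(Y)$, it follows that $E(X\cdot Y)\ge t^*/2$. Now apply Corollary 2.2. ∎

Only the constant is lost here, since we may take $Y=c$ and $X$ arbitrarily close to optimal.

Upper bounds on expectations pass to the cost distributions treated in [4, Lemma 2.3].

**Lemma 2.4.** *Let $c'_1,\dots,c'_n$ be independent non-negative variables with a common distribution function $F$. Suppose that the mean is finite and $\liminf_{h\downarrow0}F(h)/h>0$. Then $E(z(c'))\le C_FE(z^*)$, where $C_F$ depends only on $F$.*

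**Proof.** Write $c'_j=Q(c_j)$, where $Q$ is the quantile function of $F$. We have $Q(u)=O(u)$ near zero, and $Q$ is integrable. So $E(c'_j\mid\bar c_j)\le B\bar c_j$ for some $B=B(F)$. Since $z$ is an infimum of linear functions, $E(z(c')\mid\bar c)\le Bz(\bar c)\le4Bz(c)$. ∎

**Examples.** All costs below are independent and uniform on $[0,1]$, and all implied constants are absolute.

*(1) Spread set systems.* Let $X$ be the indicator of a $\kappa$-spread random solution of size at most $\ell$, with $\kappa\ge1$. Put $Y_j=1/\kappa$ where $X_j=1$, and $Y_j=1$ elsewhere. Then $Y$ is spread, and Corollary 2.3 recovers the bound $O(\ell/\kappa)$ of [5].

*(2) Spanning trees of a given shape.* Let $T$ be a tree with degrees $d_1,\dots,d_n$. The cheapest copy of $T$ in $K_n$ has expected cost $O(\sum_vd_v^2/n)$.

To see this, embed $T$ by a uniformly random bijection. Give the image of the edge $uv$ the value $Y=\min\{1,\mathrm e^2\max(d_u,d_v)/n\}$, and give all other edges the value 1. Then $X\cdot Y\le\mathrm e^2\sum_vd_v^2/n$.

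Given $y$, the event $Y\le y$ requires the edges $f$ with $y_f<1$ to form a forest, say with $k$ edges and $r\le2k$ vertices. Choose the preimages of its vertices one component at a time. There are at most $n$ choices for each root, and at most $y_fn/\mathrm e^2$ on crossing an edge $f$. Each complete choice has probability $(n-r)!/n!\le(\mathrm e/n)^r$. So $\Pr(Y\le y)\le\mathrm e^{r-2k}\prod_fy_f$, and $Y$ is spread.

*(3) Equitable colourings.* Theorem 1.1 extends to any totally unimodular $A$ and any $q$. If row $k$ has sum $r_k$, we ask that each colour class have sum $\lfloor r_k/q\rfloor$ or $\lceil r_k/q\rceil$ in that row. The expected minimum cost is again $O(m+N/q)$.

For each row $k$, add one new row and $q$ new columns. All these columns have a 1 in the new row, and $q\lceil r_k/q\rceil-r_k$ of them also have a 1 in row $k$. The resulting matrix is totally unimodular, since it is obtained by appending unit rows and columns and by repeating or deleting columns. It has $2m$ rows and $N+mq$ columns, and its row sums are divisible by $q$. A balanced colouring puts exactly one of the new columns for row $k$ in each class. It therefore restricts to a colouring of the required kind. Give the new columns fresh costs and apply Theorem 1.1.

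*(4) Edge-colouring bipartite multigraphs.* Let $G$ be a bipartite multigraph with $N$ edges and maximum degree at most $q$. Its cheapest proper $q$-edge-colouring satisfies

$$\frac N{q+1}\le E(z^*)=O\!\left(\frac Nq\right).$$

If $N<q/2$, give each edge in turn its cheapest unused colour, at expected cost at most $2/q$. Otherwise, repeatedly merge two vertices on the same side whose degrees sum to at most $q$. At most $4N/q+2$ vertices remain. Now apply Example (3) to the incidence matrix.

In particular, the cheapest completion of *any* fixed Latin rectangle with $n$ columns to a Latin square has expected cost $O(n)$.

*(5) Partitioning a network into routes.* Suppose that an acyclic digraph on $m$ vertices is the arc-disjoint union of $q$ paths from a source to a sink. Each of $q$ vehicles has its own cost on each arc. Apply Theorem 1.1 to the incidence matrix, noting that $N\le qm$. The arcs can then be partitioned into one source–sink path per vehicle at expected total cost $O(m)$, however large $q$ is.

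## 3. Partitioning totally unimodular systems

We construct a random balanced colouring by repeated halving. At each halving most columns propose a side at random, while a few abstain and are used to restore the balance.

Recursive splitting with a small random reserve was used by Jain and Pham [8] for quasirandom graphs. Here we have no expansion, and some proposals must be overruled. We control their number by linear programming duality. We also grade the columns, in the manner of the edge strengths of Benczúr and Karger [3], to decide how long each column goes on making proposals.

We use the Hoffman–Kruskal theorem in the following form [14, Chapter 19]. If a polyhedron has a totally unimodular constraint matrix and integer right hand sides, then each of its non-empty faces contains an integer point.

**Theorem 3.1.** *In* (1.2), *suppose that $q=2^H$. There is a random balanced colouring $\phi$, and a spread vector $Y=(Y_{es})$ on the same probability space, such that*

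$$E\Bigl(\sum_eY_{e,\phi(e)}\Bigr)\le C_0(m+N/q),$$

*where $C_0$ is an absolute constant.*

With Corollary 2.3, this proves Theorem 1.1 when $q$ is a power of two. For other $q$, let $q'$ be the power of two with $q/2<q'<q$. Take the union of $q'$ classes of a fixed balanced colouring. Colour it optimally with $q'$ colours, namely $q'+1,\dots,q$ and $2q'-q$ fictitious colours with fresh costs. Keep only the classes with real colours.

The remaining columns sum to $q'b$, and the set they form is independent of the costs of colours $1,\dots,q'$. Colour them optimally with those colours. Each of the two steps has expected cost $O(m+N/q)$, and Theorem 1.1 follows.

**Proof of Theorem 3.1.** Two estimates are postponed to Lemmas 3.2 and 3.3.

*Grading the columns.* Write $\rho(S)$ for the rank of a set $S$ of columns. Let $F_0$ be the set of all columns. For $i=1,\dots,H$, let $F_i$ maximise $|S|-2^i\rho(S)$ over $S\subseteq F_{i-1}$. Put $F_{H+1}=\emptyset$ and

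$$G_i=F_i\setminus F_{i+1},\qquad m_i=\rho(F_i)-\rho(F_{i+1})\qquad(0\le i\le H).$$

Then $\sum_im_i\le m$. A column $e\in G_i$ has *grade* $i(e)=i$. By the choice of $F_i$,

$$|F_i\setminus S|\ge2^i\bigl(\rho(F_i)-\rho(S)\bigr)\qquad(S\subseteq F_i,\ 1\le i\le H). \tag{3.1}$$

For $i<H$, the choice of $F_{i+1}$ gives $|G_i|\le2^{i+1}m_i$. Hence

$$\sum_e2^{-i(e)}\le2m+N/q. \tag{3.2}$$

Define the *deficiency* of a set $S\subseteq G_i$ to be

$$\delta_i(S)=\rho(F_i)-\rho(S\cup F_{i+1}).$$

Deleting one element of $S$ increases the deficiency by at most one.

*The halving process.* Put $p_u=2^{-u/24}$. For $u\ge150$ we have

$$\sum_{u'\ge u}p_{u'}\le36p_u\le\tfrac12. \tag{3.3}$$

Each column $e$ has a *proposal* $\xi_{el}$ for each level $l$ with $0\le l\le i(e)-150$. It equals 0 with probability $p_{i(e)-l}$, and is otherwise equally likely to be $1$ or $-1$. All proposals are independent.

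Identify the colours with the strings in $\{-1,1\}^H$. At the start of level $l=0,\dots,H-1$, the columns are partitioned into parts $P_w$, for $w\in\{-1,1\}^l$, each with sum $2^{H-l}b$. A *split* of $P_w$ is a $\pm1$ vector in the polytope

$$\Bigl\{v\in[-1,1]^{P_w}:\ \sum_{e\in P_w}v_ea_e=0\Bigr\}. \tag{3.4}$$

It sends $e$ to the part indexed by $w$ followed by $v_e$. The polytope contains 0. Under the substitution $v_e=2x_e-1$, its constraints become $0\le x_e\le1$ and $\sum_ex_ea_e=2^{H-l-1}b$. So all its vertices are splits.

A column is *active* at level $l$ if $l\le i(e)-150$ and it has not been dropped at an earlier level. An active column is *overruled* if $v_e=-\xi_{el}$. In each part we choose a split that overrules as few active columns as possible, breaking ties by a fixed rule. An active column is *dropped* at level $l$ if it is overruled, or if $\xi_{el}$ is its 48th zero proposal. Inactive columns stay in their parts and continue to be split, but their proposals are ignored.

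After $H$ levels we have a balanced colouring $\phi$.

*The vector $Y$.* If $e$ is dropped, let $\tau_e$ be the level at which this happens. Otherwise let $\tau_e=\max\{0,i(e)-149\}$, the number of its proposals. Put

$$Y_{es}=\begin{cases}\min\{1,2^{48-\tau_e}\},&s=\phi(e),\\ 1,&\text{otherwise.}\end{cases}$$

We check that $Y$ is spread. Suppose $0<y_{es}<1$, and let $k$ be the least integer with $2^{48-k}\le y_{es}$. If $Y_{es}\le y_{es}$, then $\phi(e)=s$ and $\tau_e\ge k$. So $e$ has at least $k$ proposals, fewer than 48 of the first $k$ are zero, and the others among them agree with the corresponding digits of $s$. This last event depends only on the proposals of $e$, and has probability at most $2^{48-k}\le y_{es}$.

If some $y_{es}$ is zero, or if $y_{es}<1$ for two colours of the same column, then $\Pr(Y\le y)=0$. Otherwise, independence between columns gives $\Pr(Y\le y)\le\prod_{e,s}y_{es}$. Thus $Y$ is spread.

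Let $2^l\alpha_l$ be the expected number of columns overruled at level $l$. Let $2^l\beta_l$ be the expected number dropped at that level because of a 48th zero. Then

$$E\Bigl(\sum_eY_{e,\phi(e)}\Bigr)\le2^{48}\Bigl(2^{150}\sum_e2^{-i(e)}+\sum_l(\alpha_l+\beta_l)\Bigr). \tag{3.5}$$

By (3.3), the probability that $e$ has at least 48 zero proposals at levels $0,\dots,l$ is at most $(36p_{i(e)-l})^{48}=36^{48}4^{l-i(e)}$. Multiplying by $2^{-l}$ and summing over $l\le i(e)-150$ and over $e$, we obtain

$$\sum_l\beta_l\le36^{48}\sum_e2^{-i(e)}. \tag{3.6}$$

We shall show that

$$\sum_l\alpha_l\le m+\tfrac12\sum_l(\alpha_l+\beta_l). \tag{3.7}$$

With (3.2), (3.5) and (3.6), this will prove the theorem.

*Counting overruled columns.* Fix a level $l$ and a part $P_w$. For each grade $i$ with $l+150\le i\le H$, define two sets:

- $X$ consists of the active columns of $P_w$ of grade $i$;
- $R$ consists of the active columns of $P_w$ of higher grade whose proposal at level $l$ is zero.

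Write $\xi_e=\xi_{el}$ and $p=p_{i-l}$. Let $V_{wi}$ be the value of the linear program

$$\begin{aligned}
\text{minimise}\quad&\sum_{e\in X:\,\xi_e\ne0}(1-\xi_ev_e)\\
\text{subject to}\quad&\sum_{e\in X\cup R}v_ea_e=0,\\
&|v_e|\le1\ \text{ if }\xi_e\ne0,\qquad|v_e|\le p\ \text{ if }\xi_e=0.
\end{aligned}\tag{3.8}$$

Extend optimal solutions by zeros and add them over $i$. An active column with a non-zero proposal occurs in exactly one of the programs. A column with a zero proposal receives a total of absolute value at most $\frac12$, by (3.3). So the sum lies in (3.4). The sum of the objective functions is affine, and at a split it equals twice the number of overruled columns. Its minimum over (3.4) is attained at a vertex. Hence at most $\sum_iV_{wi}$ columns of $P_w$ are overruled.

Define

$$\Gamma(X\cup R)=\inf\ \sum_{j=i}^H\frac1{g_j}\Bigl(m_j+\sum_{k=1}^{g_j}\delta_j(S_{jk})\Bigr). \tag{3.9}$$

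The infimum is over positive integers $g_j$ and pairwise disjoint, possibly empty, sets $S_{jk}\subseteq G_j\cap(X\cup R)$.

Condition on all proposals at earlier levels, and on the level $l$ proposals of grades above $i$. This fixes $X$ and $R$, and leaves the level $l$ proposals of $X$ unconditioned. Lemma 3.3 therefore gives

$$E(V_{wi})\le256\cdot2^{(i-l)/4}\,E\bigl(\Gamma(X\cup R)\bigr). \tag{3.10}$$

We bound $\Gamma$ by exhibiting suitable sets. Let $j\ge l+150$ and $u=j-l$. Let $T_{wj}$ consist of the columns of $G_j$ whose proposals before level $l$ spell $w$ and whose proposal at level $l$ is zero. By (3.3), each column of $G_j$ belongs to $T_{wj}$ independently with probability at least $2^{-l-1}p_u$.

Distribute the members of $T_{wj}$ independently and uniformly among $g_j=\lceil2^{u/2}\rceil$ groups. By Lemma 3.2, the expected sum of the deficiencies of the groups is at most

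$$g_jm_j\exp\bigl(-2^{u-1}p_u/g_j\bigr)\le2^{u/2+1}\exp\bigl(-2^{11u/24-2}\bigr)m_j\le m_j .$$

Let $n_{wj}$ be the number of members of $T_{wj}$ dropped before level $l$. Every other member of $T_{wj}$ is active, lies in $P_w$ and has a zero proposal. It therefore belongs to $X\cup R$ whenever $i\le j$. Take the sets $S_{jk}$ to be the groups with the dropped members deleted. Then

$$E\bigl(\Gamma(X\cup R)\bigr)\le\sum_{j=i}^H2^{-(j-l)/2}\bigl(2m_j+E(n_{wj})\bigr).$$

Insert this in (3.10), and sum over $i$ and over the $2^l$ strings $w$. Since $\sum_{i\le j}2^{(i-l)/4}\le8\cdot2^{(j-l)/4}$, we get

$$2^l\alpha_l\le2^{11}\sum_{j=l+150}^H2^{-(j-l)/4}\Bigl(2^{l+1}m_j+\sum_wE(n_{wj})\Bigr).$$

For fixed $l$ the sets $T_{wj}$ are disjoint. So $\sum_{w,j}n_{wj}$ is at most the total number of columns dropped before level $l$. As $2^{11-150/4}<\frac12$, it follows that

$$\alpha_l\le2^{12}\sum_{j=l+150}^H2^{-(j-l)/4}m_j+\frac12\sum_{l'<l}2^{l'-l}(\alpha_{l'}+\beta_{l'}).$$

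Now sum over $l$. Since $2^{12}\sum_{u\ge150}2^{-u/4}<1$ and $\sum_jm_j\le m$, we obtain (3.7). ∎

It remains to prove the two lemmas. The first is a matroid sampling estimate of the kind used by Karger [9].

**Lemma 3.2.** *Let $1\le i\le H$, and let $S$ contain each element of $G_i$ independently with probability at least $\pi$. Then $E(\delta_i(S))\le m_i\exp(-2^i\pi)$.*

**Proof.** Give the elements of $G_i$ independent exponential arrival times of mean one, and let $S(t)$ be the set that has arrived by time $t$. Apply (3.1) to the set of columns of $F_i$ spanned by $S(t)\cup F_{i+1}$. It shows that at least $2^i\delta_i(S(t))$ elements of $G_i$ lie outside this span. The arrival of any one of them reduces the deficiency by one.

Hence $f(t)=E(\delta_i(S(t)))$ satisfies $f'(t)\le-2^if(t)$ and $f(0)=m_i$. Since $1-\mathrm e^{-\pi}\le\pi$, we may couple the sets so that $S\supseteq S(\pi)$. ∎

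The second lemma bounds (3.8) by summing over integer dual solutions. Its last step, an average over bases, is analogous to the spanning tree bounds for partition functions in [15].

**Lemma 3.3.** *Let $0<p\le1$, and fix $X\subseteq G_i$ and $R\subseteq F_{i+1}$. Put $\xi_e=0$ for $e\in R$. For $e\in X$ let the $\xi_e$ be independent, equal to $0$ with probability $p$ and to each of $\pm1$ with probability $(1-p)/2$. Then the value $V$ of* (3.8) *satisfies*

$$E(V)\le256\,p^{-6}\,\Gamma(X\cup R).$$

**Proof.** The program is feasible, since $v=0$ is allowed, and it is bounded. By linear programming duality,

$$V=\max_h\Bigl\{\sum_{e:\,\xi_e\ne0}\bigl(1-|h_e-\xi_e|\bigr)-p\sum_{e:\,\xi_e=0}|h_e|\Bigr\}, \tag{3.11}$$

where $h$ runs through the vectors $(\lambda\cdot a_e)_{e\in X\cup R}$ with $\lambda\in\mathbb R^m$.

Let $h$ be a maximiser. The objective is affine on the polyhedron of those $\lambda$ for which $\lfloor h_e\rfloor\le\lambda\cdot a_e\le\lceil h_e\rceil$ for all $e\in X\cup R$. By total unimodularity, it attains its maximum there at an integer point. So in (3.11) we may restrict $h$ to the set $\Lambda$ of integer vectors of the stated form.

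Put $\theta=p^2/4$ and fix $h\in\Lambda$. Let $f_e$ be the contribution of $e$ to the objective in (3.11). If $h_e=0$ then $f_e=0$. If $h_e\ne0$ and $\xi_e\ne0$, then $f_e=1-|h_e|+\xi_e\operatorname{sgn}h_e$. Hence, for $e\in X$ with $h_e\ne0$,

$$\begin{aligned}
E(\mathrm e^{\theta f_e})&=(1-p)\,\mathrm e^{-\theta(|h_e|-1)}\cosh\theta+p\,\mathrm e^{-\theta p|h_e|}\\
&\le\mathrm e^{-\theta p(|h_e|-1)}\bigl(1+\theta^2-\tfrac12\theta p^2\bigr)\\
&\le\mathrm e^{-\theta^2|h_e|}.
\end{aligned}$$

Here we used $\cosh\theta\le1+\theta^2$ and $\mathrm e^{-\theta p}\le1-\theta p/2$, and then $\frac12\theta p^2=2\theta^2$ and $p\ge\theta$. The final bound also holds for $e\in R$. By independence and Jensen's inequality,

$$\theta E(V)\le\log E(\mathrm e^{\theta V})\le\log Z,\qquad\text{where}\quad Z=\sum_{h\in\Lambda}\exp\Bigl(-\theta^2\sum_e|h_e|\Bigr). \tag{3.12}$$

Take any $g_j$ and $S_{jk}$ allowed in (3.9). For $\mathbf k=(k_i,\dots,k_H)$ with $1\le k_j\le g_j$, let

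$$Z_{\mathbf k}=\sum_{h\in\Lambda}\exp\Bigl(-\frac{\theta^2}2\sum_e|h_e|-\frac{\theta^2}2\sum_{j=i}^Hg_j\sum_{e\in S_{jk_j}}|h_e|\Bigr).$$

The sets $S_{jk}$ are disjoint, so the average of the exponent over $\mathbf k$ is at least $-\theta^2\sum_e|h_e|$. By Hölder's inequality, $\log Z$ is at most the average of $\log Z_{\mathbf k}$.

Fix $\mathbf k$. In each $S_{jk_j}$ choose $m_j-\delta_j(S_{jk_j})$ columns that are independent modulo the span of $F_{j+1}$. Together these columns are linearly independent. Since $\rho(X\cup R)\le\rho(F_i)=\sum_{j\ge i}m_j$, at most $\sum_j\delta_j(S_{jk_j})$ further columns extend them to a basis of $X\cup R$.

A vector in $\Lambda$ is determined by its integer coordinates on this basis. Also, for $\omega>0$,

$$\sum_{r\in\mathbb Z}\mathrm e^{-\omega|r|}=1+\frac2{\mathrm e^\omega-1}\le\mathrm e^{2/\omega}.$$

Discard the terms of the exponent that come from columns outside the basis. Use this inequality with $\omega=\theta^2g_j/2$ for the columns chosen in $S_{jk_j}$, and with $\omega=\theta^2/2$ for the rest of the basis. This gives

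$$\log Z_{\mathbf k}\le\frac4{\theta^2}\sum_{j=i}^H\Bigl(\frac{m_j}{g_j}+\delta_j(S_{jk_j})\Bigr).$$

Average over $\mathbf k$ and take the infimum, to obtain $\log Z\le4\theta^{-2}\Gamma(X\cup R)$. Since $4\theta^{-3}=256p^{-6}$, the lemma follows from (3.12). ∎
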